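# An All-or-Nothing Law for Variances in Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance in an inferred probability is usually computed from a summary of the distributions of the stored probabilities, such as two moments or a discretization. This paper determines how much a summary can lose, assuming independent assessments and two alternatives per node. Let μ and ν be distributions for a stored probability which have the same mean. Either replacing μ by ν never lowers a posterior variance in any network, or there is a binary tree in which it lowers the variance at the root from nearly 1/4, the largest possible value, to nearly 0. The latter happens with probability nearly 1 over the evidence at the leaves. Two-node networks decide which case holds.

It follows that no fixed number of moments yields a smaller worst-case error than the constant guess 1/8. Matching bounds are also obtained, for a fixed error below 1/8 in networks with n uncertain probabilities. If these probabilities stay within a fixed small relative distance of their means, Θ(log n) moments are necessary and sufficient. If they have a fixed beta distribution, Θ(log² n) points are necessary and sufficient in a mean-preserving discretization chosen independently of the network.

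## 1 INTRODUCTION

A belief network specifies a joint distribution by storing the probabilities of each node given its parents. When the stored probabilities are uncertain they are given distributions of their own. A probability inferred from evidence is then a random variable, and its variance tells a decision maker how far to trust it.

Before any evidence is obtained, such variances depend only on the first two moments of the stored probabilities. Neapolitan and Kenevan [1990] computed them in this way, and Nakamura, Nishino, and Yasuda [2026] give a polynomial time algorithm for networks of bounded treewidth. After evidence is obtained the inferred probability is a ratio, and two kinds of summary have been used.

The first is discretization. Neapolitan [1990], following Spiegelhalter, replaced each distribution by one on finitely many points. The second is again two moments. Neapolitan and Kenevan [1991] propagate these through a tree, using an approximation which they argue is plausible when the stored probabilities are known with some confidence. The delta method of Van Allen et al. [2008] and the network doubling method of Hooper et al. [2009] estimate a closely related variance from the same moments. The guarantees for those two methods concern a fixed network with Dirichlet distributions whose sample size tends to infinity.

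Neapolitan and Kenevan [1991] close by asking what happens to variances as evidence is propagated upward. It is shown here that the answer can depend on the entire shape of the stored distributions, even in a tree.

Let Δ(μ,ν) be the largest amount by which a variance in a certain two-node network drops when μ is replaced by a distribution ν with the same mean. Section 3 shows that n such replacements lower a variance in any network by at most nΔ. The main theorem, in Section 4, is a converse. If Δ > 0, there is a tree with two alternatives and at most two sons per node in which the variance at the root drops from nearly 1/4 to nearly 0. For a fixed mean and accuracy, its size is polynomial in 1/Δ. The evidence is drawn from the network's own distribution, and every inferred point probability is the same under μ and ν.

Section 5 obtains the bounds on moments and discretizations stated in the abstract. In particular, no method which uses only the information assumed by Neapolitan and Kenevan has a nontrivial error bound over all trees, however small the stored variances are. This limitation concerns methods which do not know the family of the distributions, since two moments do identify a beta distribution. The bound on discretizations concerns the beta distribution itself. We know of no earlier lower bound for either kind of summary.

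Several ideas come from other fields. The condition Δ = 0 is the "less noisy" order of Körner and Marton [1977], in the χ² form given by Makur and Polyanskiy [2018]. The case Δ = 0 of Theorem 1 amounts to the known fact that products preserve this order. Csiszár and Körner [1978] showed that a failure of the order can be amplified by coding, and Sahai and Vadhan [2003] amplified gaps in statistical distance using parities. A tree with two alternatives per node offers neither a node holding a codeword nor a node computing a parity. We use instead the recursion of the hierarchical wetting model of Derrida, Hakim, and Vannimenus [1992], whose second moment was analyzed by Giacomin, Lacoin, and Toninelli [2010]. The geometrically spaced points in Section 5.2 go back to Newman [1964].

## 2 PRELIMINARY ASSUMPTIONS

Except in Section 4.2, every node has two alternatives, written with subscripts 0 and 1. A *stored probability* is the probability of alternative 1 of a node given one combination of values of its parents. The stored probabilities are assumed to be independent random variables, and U denotes all of them together. One which is constant is called *known*.

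Let W be evidence with P(W) > 0, and let f be an alternative of a node. As in Neapolitan and Kenevan [1991], $V_W$ is the variance of $P(f|W,U)$ under the posterior distribution of U given W. With the convention 0/0 = 0,

$$V_W=\frac1{P(W)}\,E\left[\frac{P(f,W|U)^2}{P(W|U)}\right]-P(f|W)^2. \tag{1}$$

Always $0\le V_W\le 1/4$. The probability of any event given U is affine in each stored probability. Therefore P(W) and P(f|W) depend only on the means.

In a *marked network* some of the stored probabilities are singled out. We write $V_W^\mu$ for the variance when each of these independently has distribution μ, while the others keep their own distributions. Throughout, μ and ν have a common mean $m\in(0,1)$, and $\sigma=m(1-m)$. The letter C denotes absolute constants, not always the same.

## 3 COMPARING THE VARIANCES UNDER TWO DISTRIBUTIONS

### 3.1 THE CASE OF TWO NODES

Let a root G have $p(g_1)=\theta$, where θ has distribution μ. For $\lambda\in[0,1]$ and $0<s\le\sigma$, give G a son D with the known probabilities

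$$p(d_1|g_1)=\frac{s\lambda}{m},\qquad p(d_1|g_0)=\frac{s(1-\lambda)}{1-m}. \tag{2}$$

Then $P(d_1|\theta)=s\ell$ and $P(g_1|d_1,\theta)=z$, where

$$\ell=\frac{\lambda\theta}{m}+\frac{(1-\lambda)(1-\theta)}{1-m},\qquad z=\frac{\lambda\theta}{m\ell}.$$

Since $E[\ell]=1$ and $E[\ell z]=\lambda$, the posterior variance at G given $d_1$ is

$$H_\mu(\lambda)=E_\mu[\ell(z-\lambda)^2].$$

Define

$$\Delta(\mu,\nu)=\max_{0\le\lambda\le1}\big(H_\mu(\lambda)-H_\nu(\lambda)\big),$$

and let $\Delta^*$ be the larger of Δ(μ,ν) and Δ(ν,μ). These numbers lie in [0,1/4], because H vanishes at λ = 0.

**Lemma 1** *Let $0<\lambda<1$, $u=(\theta-m)/\sigma$, and $\psi=\lambda(1-\lambda)\theta(1-\theta)/(\sigma\ell)$. Then $\ell=1+(\lambda-m)u$, and*

$$H_\mu(\lambda)=\lambda^2(1-\lambda)^2E_\mu[u^2/\ell]=\lambda(1-\lambda)-E_\mu[\psi], \tag{3}$$

$$E_\mu[1/\ell]-1=E_\mu\left[\frac{(\ell-1)^2}{\ell}\right]=\frac{(\lambda-m)^2}{\lambda^2(1-\lambda)^2}H_\mu(\lambda). \tag{4}$$

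*The function $H_\mu-H_\nu$ is 2-Lipschitz on [0,1]. Finally, if $S_\mu(t)=E_\mu[1/(\theta+t)]$, then for every t > 0,*

$$t^2\,|S_\mu(t)-S_\nu(t)|\le\Delta^*. \tag{5}$$

**Proof** Substitution gives the formula for ℓ, as well as $z-\lambda=\lambda(1-\lambda)u/\ell$ and $\psi=\ell z(1-z)$. These yield (3) and (4).

If $\ell_1$ and $\ell_0$ are the two summands of ℓ, then $\psi=\ell_1\ell_0/(\ell_1+\ell_0)$, which is concave in λ. Thus $E[\psi]$ is concave and lies between 0 and $\lambda(1-\lambda)$. It is therefore 1-Lipschitz, under μ and under ν.

For (5), take $\lambda=m(1+t)/(m+t)$, so that $\ell=(\theta+t)/(m+t)$. By (4),

$$H_\mu(\lambda)-H_\nu(\lambda)=\frac{t^2(1+t)^2}{m+t}\big(S_\mu(t)-S_\nu(t)\big),$$

and $(1+t)^2\ge m+t$. □

The expansion of $S_\mu$ in powers of 1/t gives all the moments of μ. Hence (5) shows that $\Delta^*>0$ whenever μ ≠ ν.

### 3.2 THE CASE OF ARBITRARY NETWORKS

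**Theorem 1** *In any network, let the distributions $\mu_1,\dots,\mu_n$ of n stored probabilities be replaced by distributions $\nu_1,\dots,\nu_n$ with the same respective means. Then every $V_W$ decreases by at most $\sum_i\Delta(\mu_i,\nu_i)$.*

**Proof** It suffices to treat one replacement. Fix all the stored probabilities except the one in question, θ. Write

$$X=P(f,W|U)=X_1\theta+X_0(1-\theta),\qquad Y=P(W|U)=Y_1\theta+Y_0(1-\theta).$$

Here $X_j=w_jY_j$ for some $w_j\in[0,1]$. Let $\bar Y=mY_1+(1-m)Y_0$. If $\bar Y=0$, there is no contribution to (1). Otherwise take $\lambda=mY_1/\bar Y$. Then $Y=\bar Y\ell$ and $X=Y\,(w_0+(w_1-w_0)z)$. Averaging over θ gives

$$E[X^2/Y]=\bar Y\left[(w_0+(w_1-w_0)\lambda)^2+(w_1-w_0)^2H_\mu(\lambda)\right].$$

Replacing μ by ν lowers this by at most $\bar Y\Delta(\mu,\nu)$. The average of $\bar Y$ over the other stored probabilities is P(W), so the theorem follows from (1). □

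## 4 OBTAINING A NETWORK WHICH SEPARATES TWO DISTRIBUTIONS

The construction is assembled from *blocks*. A block is a marked network whose unmarked probabilities are known and whose leaves are instantiated. It has a distinguished root A, its *top*, for which no probability has yet been specified.

Let $Q_j$ be the joint distribution of the evidence W and the probabilities U, given $a_j$. The likelihood ratio of $Q_1$ to $Q_0$ is

$$L=\frac{P(W|a_1,U)}{P(W|a_0,U)}.$$

In all our blocks the numerator is at most a constant times the denominator. Write $E_0$ for expectation under $Q_0$, so that $E_0[L]=1$, and put

$$x=E_0[(L-1)^2],\qquad y=E_0[(L-1)^3].$$

A subscript μ or ν indicates the distribution of the marked probabilities. A block is *neutral* if $P(W|a_1)=P(W|a_0)$ for every W. In a neutral block the evidence says nothing about the top unless U is also revealed.

Two operations create new blocks. Both preserve neutrality.

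- *Damping by b.* Give the top a parent, which becomes the new top. The old top takes alternative 1 with probability b when its parent does, and with probability 0 otherwise. This leaves $Q_0$ unchanged and replaces L by $1+b(L-1)$.
- *Doubling.* Take two copies of the block, with independent marked probabilities. Give their tops a common parent, whose value both copy. This replaces L by the product of two independent copies of L.

A *round* is a doubling followed by a damping. Since $E_0[L^2]=1+x$ and $E_0[L^3]=1+3x+y$, a round replaces x and y by

$$x'=b^2(2x+x^2),\qquad y'=b^3(2y+6x^2+6xy+y^2). \tag{6}$$

The plan is to hold $x_\mu$ at an unstable fixed point of (6), while the slightly smaller $x_\nu$ falls to 0. Control of $y_\mu$ ensures that $x_\mu$ is not due to very rare outcomes.

**Lemma 2** *Let $0<\gamma,\eta\le1/2$. Suppose a block has*

$$L\le1/\gamma,\qquad x_\mu\ge\gamma,\qquad x_\nu\le(1-\gamma)x_\mu. \tag{7}$$

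*Then one damping and at most $C\ln(1/(\gamma\eta))$ rounds produce a block with $x_\mu=1/20$, $y_\mu\le1/20$, and $x_\nu\le\eta$.*

**Proof** Write x and y for $x_\mu$ and $y_\mu$, and let $\rho=x_\nu/x_\mu$. First damp by γ/5. Afterwards $|L-1|\le1/5$, so

$$\gamma^3/25\le x\le1/25,\qquad |y|\le x,\qquad \rho\le1-\gamma.$$

In each round choose

$$b=\min\left\{\tfrac34,\ \big(20(2x+x^2)\big)^{-1/2}\right\}.$$

By (6), $\min\{9x/8,\,1/20\}\le x'\le1/20$. Thus x reaches 1/20 within $C\ln(1/\gamma)$ rounds and then stays there.

The inequality $|y|\le x$ is preserved. Indeed, $y'\ge-x'$ because $L\ge0$, and (6) gives

$$\frac{y'}{x'}\le b\,\frac{2+13x}{2+x}\le\frac34\cdot\frac{53}{41}<1.$$

The same b applies under ν, so $\rho'=\rho(2+\rho x)/(2+x)\le\rho$. Once x = 1/20, this becomes $\rho'=\rho(40+\rho)/41$, and therefore

$$\frac{\rho'}{1-\rho'}=\frac{40+\rho}{41+\rho}\cdot\frac{\rho}{1-\rho}\le\frac{41}{42}\cdot\frac{\rho}{1-\rho}.$$

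These odds start at no more than 1/γ. After $C\ln(1/(\gamma\eta))$ further rounds, $x_\nu\le\rho\le\eta$. □

Let $0<\varepsilon<1/8$. A marked network *ε-separates μ from ν* at a node if the following holds when all its leaves are instantiated. With probability at least $1-\varepsilon$ over the evidence W, the variances at that node satisfy

$$V_W^\mu\ge\tfrac14-\varepsilon\qquad\text{and}\qquad V_W^\nu\le\varepsilon.$$

Recall that the distribution of W is the same under μ and ν.

**Lemma 3** *Suppose a neutral block satisfies (7). Then at most $(\varepsilon\gamma)^{-C}$ copies of it can be combined by damping and doubling into a network which ε-separates μ from ν at its top. At most three nodes are added per copy.*

**Proof** Let N be the least power of 2 which is at least $640\ln(1/\varepsilon)$. Apply Lemma 2 with $\eta=\varepsilon^2/N$.

The fourth derivative of the square root is negative, so $\sqrt{1+v}\le1+v/2-v^2/8+v^3/16$ for $v\ge-1$. Under μ, the block from Lemma 2 therefore has

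$$E_0[\sqrt L]\le1-\frac{x_\mu}8+\frac{y_\mu}{16}\le1-\frac1{320}.$$

Now double $\log_2N$ times without damping. The final block satisfies

$$E_0[\sqrt L]\le e^{-N/320}\le\varepsilon^2\ \text{ under }\mu,\qquad x_\nu\le(1+\eta)^N-1\le2\varepsilon^2.$$

Give its top A the known probability 1/2. By neutrality, $P(a_1|W)=1/2$ for every W. On the other hand $P(a_1|W,U)=L/(1+L)$, and the pair (W,U) has density $(1+L)/2$ with respect to $Q_0$. Averaging over W, under μ and ν respectively, gives

$$E\left[\tfrac14-V_W^\mu\right]=E_0\left[\frac{L}{2(1+L)}\right]\le\frac{E_0[\sqrt L]}4\le\frac{\varepsilon^2}4,$$

$$E\left[V_W^\nu\right]=E_0\left[\frac{(L-1)^2}{8(1+L)}\right]\le\frac{x_\nu}8\le\frac{\varepsilon^2}4.$$

Both quantities being averaged are nonnegative. By Markov's inequality, each exceeds ε with probability at most ε/4.

If J rounds were used, there are $2^JN\le(\varepsilon\gamma)^{-C}$ copies. The first damping adds one node per copy. Each joining of two blocks adds at most two nodes, and there are fewer joinings than copies. □

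### 4.1 THE CASE OF TREES WITH TWO ALTERNATIVES

It remains to turn a gap between two-node variances into a block.

**Lemma 4** *If $\Delta=\Delta(\mu,\nu)>0$, there is a neutral block $A\to G\to D$ which satisfies (7) with $\gamma=\sigma\Delta^4/2$.*

**Proof** Let $\lambda_0$ attain the maximum which defines Δ. By (3), $\lambda_0(1-\lambda_0)\ge\Delta$. Thus both points $\lambda_0\pm\Delta/4$ lie in (0,1), and one of them, λ, has $|\lambda-m|\ge\Delta/4$. By Lemma 1,

$$H_\mu(\lambda)-H_\nu(\lambda)\ge\Delta/2.$$

It follows that $\lambda(1-\lambda)\ge H_\mu(\lambda)\ge\Delta/2$. Since $H_\mu\le1/4$, it also follows that $H_\nu(\lambda)\le(1-2\Delta)H_\mu(\lambda)$. Because ℓ lies between $\lambda/m$ and $(1-\lambda)/(1-m)$, we have $\Delta/2\le\ell\le1/\sigma$.

Let $p(g_1|a_0)=\theta$ be marked, and let $p(g_1|a_1)=m$ be known. Give D the probabilities (2) with $s=\sigma\Delta$. Then

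$$P(d_1|a_0,\theta)=s\ell\le\Delta,\qquad P(d_1|a_1,\theta)=s.$$

The block is neutral because $E[\ell]=1$. The ratio L equals $1/\ell$ or $(1-s)/(1-s\ell)$, so $L\le2/\Delta\le1/\gamma$. Moreover,

$$x=s\,E\left[\frac{(\ell-1)^2}{\ell(1-s\ell)}\right].$$

By (4),

$$x_\mu\ge s\cdot16\left(\frac\Delta4\right)^2\frac\Delta2=\gamma,\qquad \frac{x_\nu}{x_\mu}\le\frac{1-2\Delta}{1-\Delta}\le1-\Delta\le1-\gamma.\quad\square$$

**Theorem 2 (Main Theorem)** *Let μ and ν have a common mean $m\in(0,1)$, and let $\Delta=\Delta(\mu,\nu)$.*

*(a) If Δ = 0, then $V_W^\mu\le V_W^\nu$ in every marked network, at every node, and for all evidence.*

*(b) If Δ > 0, then for every $0<\varepsilon<1/8$ there is a marked tree which ε-separates μ from ν at its root. Each node has two alternatives and at most two sons, the unmarked probabilities are known, and there are at most $(\varepsilon\sigma\Delta)^{-C}$ nodes.*

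**Proof** Part (a) follows from Theorem 1. Part (b) follows from Lemmas 3 and 4, since damping and doubling turn trees into trees. □

By Theorem 1, any separating network needs at least $(1/4-2\varepsilon)/\Delta$ marked probabilities. The dependence on Δ in (b) is therefore optimal up to the value of the exponent. Since $\Delta^*>0$ whenever μ ≠ ν, any two distinct distributions with the same mean can be separated in at least one direction.

The known probabilities in the tree, including the zeros and ones, need not be exact. The integrand in (1) is a bounded continuous function of U, and there are finitely many W. Hence one may apply (b) with ε/2 and then replace each known probability by a sufficiently concentrated beta distribution.

### 4.2 THE CASE OF MORE THAN TWO ALTERNATIVES

Now let μ and ν be distributions of a stored probability vector $(\theta_1,\dots,\theta_q)$. Assume that they have common means $m_j>0$, and put $\sigma=\min_jm_j$. Different stored vectors are independent. For a probability vector λ and for $w\in[0,1]^q$, let

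$$\bar w=\sum_j\lambda_jw_j,\qquad \ell=\sum_j\frac{\lambda_j\theta_j}{m_j},\qquad v=\sum_j\frac{\lambda_j(w_j-\bar w)\theta_j}{m_j}.$$

Define $H_\mu(\lambda,w)=E_\mu[v^2/\ell]$, and let Δ(μ,ν) be the supremum of $H_\mu-H_\nu$. Here $H_\mu\le1/4$, since it is the variance of $\bar w+v/\ell\in[0,1]$ under the distribution $\ell\,d\mu$.

**Theorem 3** *With these definitions Theorems 1 and 2 remain true, except that the network in Theorem 2(b) is singly connected rather than a tree. Its marked nodes are roots with q alternatives, and the separation occurs at its one unmarked root.*

**Proof** In the proof of Theorem 1, write $Y=\sum_jY_j\theta_j$ and $X=\sum_jw_jY_j\theta_j$, and take $\lambda_j=m_jY_j/\bar Y$. Then $Y=\bar Y\ell$ and $X=\bar Y(\bar w\ell+v)$. Since $E[v]=0$, we get $E[X^2/Y]=\bar Y(\bar w^2+H_\mu(\lambda,w))$, and the proof concludes as before.

For the separation, choose λ and w with $H_\mu-H_\nu\ge\Delta/2$, and let $s=\sigma\Delta$. The block consists of the top A, a root G with the marked distribution θ, and their common son D, where

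$$p(d_1|a_0,g_j)=\frac{s\lambda_j}{m_j},\qquad p(d_1|a_1,g_j)=\frac{s\lambda_j(1+w_j-\bar w)}{m_j}.$$

Given θ, the probabilities of $d_1$ under $a_0$ and $a_1$ are $s\ell\le\Delta$ and $s(\ell+v)$, with $|v|\le\ell$. The block is therefore neutral, $L\le2$, and $x=sE[v^2/(\ell(1-s\ell))]$. As in Lemma 4, $x_\mu\ge\sigma\Delta^2/2$ and $x_\nu\le(1-\Delta)x_\mu$. Lemma 3 applies with $\gamma=\sigma\Delta^2/2$. □

## 5 DETERMINING HOW MUCH INFORMATION MUST BE STORED

We return to two alternatives per node.

### 5.1 THE CASE OF MOMENTS

A stored probability θ with mean m has *precision δ* if $|\theta-m|\le\delta m(1-m)$ always. Both θ and 1−θ are then within a relative distance δ of their means.

**Theorem 4** *Let $k\ge1$, $0<\delta\le1/2$, and $0<\varepsilon<1/8$.*

*(a) Suppose n stored probabilities of precision δ are replaced by others of precision δ with the same first k moments. Then, in any network, every $V_W$ changes by at most $n\delta^{k+1}/4$.*

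*(b) There are two distributions of precision δ, with the same first k moments, which are ε-separated by a tree with at most $(\varepsilon\delta^k)^{-C}$ nodes.*

*(c) Without a restriction on precision, there are two distributions with the same first k moments which are ε-separated by a tree with at most $(k/\varepsilon)^C$ nodes.*

**Proof** For precision δ we have $|u|\le\delta$, and (3) becomes

$$H_\mu(\lambda)=\lambda^2(1-\lambda)^2\sum_{j\ge2}(m-\lambda)^{j-2}E_\mu[u^j]. \tag{8}$$

If the first k moments agree, then $\Delta^*\le\frac1{16}\sum_{j>k}2\delta^j\le\delta^{k+1}/4$. Theorem 1 gives (a).

For (b), let $K=k+1$ and $\theta=\frac12+\frac\delta4\cos\phi$. Let $\phi\in[0,\pi]$ have density $(1+\cos K\phi)/\pi$ under μ and $(1-\cos K\phi)/\pi$ under ν. Then m = 1/2, $u=\delta\cos\phi$, and

$$E_\mu[u^j]-E_\nu[u^j]=\frac{2\delta^j}{\pi}\int_0^\pi\cos^j\phi\,\cos K\phi\,d\phi.$$

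The binomial expansion of $\cos^j\phi$ shows that this difference is 0 for j < K, equals $2^{1-K}\delta^K$ for j = K, and is never negative. At λ = 1/4, the term j = K of (8) gives

$$\Delta(\mu,\nu)\ge\frac9{256}\,4^{2-K}\,2^{1-K}\delta^K\ge(\delta/8)^K.$$

Thus $\sigma\Delta\ge\delta^{10k}$, and Theorem 2 gives (b).

For (c), use the same two densities with $\theta=(1+\cos\phi)/2$. The first k moments again agree. The Fourier series of the Poisson kernel gives

$$|S_\mu(t)-S_\nu(t)|=\frac{2\left(\sqrt{1+t}-\sqrt t\right)^{2K}}{\sqrt{t(1+t)}}\ge\frac{2e^{-2K\sqrt t}}{\sqrt{t(1+t)}}.$$

Taking $t=K^{-2}$ in (5) yields $\Delta^*\ge1/(5K^3)$. Theorem 2 now applies, after μ and ν are exchanged if necessary. □

A method which reads only k moments receives identical input from the two versions of the tree in (b). For evidence of total probability at least 1−ε, it must err by at least $1/8-\varepsilon$ on one of them. Reporting 1/8 without looking at the network never errs by more than 1/8.

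The information listed in equation (1) of Neapolitan and Kenevan [1991] is the case k = 2. It is already insufficient on trees whose size is polynomial in 1/δ. More generally, for a fixed error below 1/8 and for large n, parts (a) and (b) show that the number of moments required is $\Theta(\log n/\log(1/\delta))$.

### 5.2 THE CASE OF DISCRETIZED BETA DISTRIBUTIONS

In this section μ has density proportional to $\theta^{\alpha-1}(1-\theta)^{\beta-1}$, where α, β > 0. Constants written $C_\mu$ depend only on α and β.

**Lemma 5** *If ν has the same mean as μ and is supported on at most k points, then $\Delta^*\ge e^{-C_\mu\sqrt k}$.*

**Proof** Let the points $\xi_1,\dots,\xi_k$ include the support of ν. Put $h=1/\sqrt k$, $t_j=e^{-jh}/2$ for $0\le j\le2k$, and $\tau=e^{-(2k+1)h}/2$. Note that $\tau\ge e^{-3\sqrt k}/2$. Define φ, with its partial fraction expansion, by

$$\varphi(\theta)=\frac{\prod_{i=1}^k(\theta-\xi_i)^2}{\prod_{j=0}^{2k}(\theta+t_j)}=\sum_{j=0}^{2k}\frac{c_j}{\theta+t_j}.$$

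Then $\varphi\ge0$ on [0,1], $E_\nu[\varphi]=0$, and $E_\mu[\varphi]>0$. By (5),

$$E_\mu[\varphi]\le(2k+1)\,\tau^{-2}\,\Delta^*\max_j|c_j|. \tag{9}$$

We bound the coefficients in terms of $E_\mu[\varphi]$. Since $\int_0^\infty\ln\coth(v/2)\,dv=\pi^2/4$ and the integrand decreases, for every j we have

$$\prod_{i\ne j}\frac{t_j+t_i}{|t_j-t_i|}\le\prod_{d\ge1}\coth^2(dh/2)\le e^{\pi^2\sqrt k/2}=:B.$$

Fix $a\in[e^{-h},1]$. Lagrange interpolation of the numerator of φ at the 2k+1 points $at_l$ gives

$$|c_j|\le\sum_l\varphi(at_l)\;\frac{\prod_i(at_l+t_i)}{\prod_{i\ne l}a|t_l-t_i|}\;\frac{\prod_{i\ne l}(t_j+at_i)}{\prod_{i\ne j}|t_j-t_i|}.$$

The first fraction is at most $2t_la^{-2k}B\le e^{2\sqrt k}B$. The second is at most $2t_jB/(t_j+t_l)\le2B$. Hence

$$|c_j|\le2e^{12\sqrt k}\sum_l\varphi(at_l).$$

Average this over a with respect to the probability measure $da/(ha)$. The intervals $[e^{-h}t_l,t_l]$ tile $[\tau,1/2]$, so

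$$|c_j|\le2\sqrt k\,e^{12\sqrt k}\int_\tau^{1/2}\varphi(\theta)\frac{d\theta}\theta\le C_\mu\sqrt k\,e^{12\sqrt k}\,\tau^{-\alpha}E_\mu[\varphi].$$

The last step holds because θ times the density of μ is at least $\tau^\alpha/C_\mu$ on $[\tau,1/2]$. Substituting in (9) and dividing by $E_\mu[\varphi]$ proves the lemma. □

The matching construction uses a classical fact about quadrature (see Golub and Meurant [2010], Chapter 6). For a positive integrable weight on an interval, the r-point Gauss rule and the (r+1)-point Lobatto rule have nodes in the interval and positive weights. Both integrate polynomials of degree at most 2r−1 exactly. If a smooth function has a nonnegative derivative of order 2r, the Gauss rule is at most its integral and the Lobatto rule is at least its integral.

**Theorem 5** *Let μ be a beta distribution.*

*(a) For every $r\ge2$ there are distributions $\nu_-$ and $\nu_+$, each with the mean of μ and at most 2r(r+1) points, with the following property. In every network with n marked probabilities,*

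$$V_W^{\nu_-}\le V_W^\mu\le V_W^{\nu_+},$$

*and each bound is within $2^{1-r}n/\sigma$ of $V_W^\mu$.*

*(b) Let $0<\varepsilon<1/8$. For every ν with the mean of μ and at most k points, some tree with at most $\varepsilon^{-C}e^{C_\mu\sqrt k}$ nodes ε-separates one of μ and ν from the other.*

*Consequently, for any fixed error in (0,1/4), a mean-preserving discretization which attains that error in all networks with n marked probabilities needs $\Theta(\log^2n)$ points, and that many suffice.*

**Proof** Part (b) follows from Lemma 5 and Theorem 2.

For (a), cut [0,1] at the points $2^{-j}$ and $1-2^{-j}$, $1\le j\le r$. On each of the 2r intervals, replace μ by its Gauss rule to obtain $\nu_-$, and by its Lobatto rule to obtain $\nu_+$. Both have mean m.

For $0<\lambda<1$, the function ℓ is positive and affine on [0,1], so all even derivatives of 1/ℓ are nonnegative. By (4), $H_{\nu_-}\le H_\mu\le H_{\nu_+}$ for λ ≠ m, and by continuity for all λ. Theorem 1 gives the ordering of the variances.

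To bound the error, let ν be either discretization and use the second formula in (3). Consider an interval which contains neither 0 nor 1, and let c be its midpoint. Because ℓ is nonnegative and affine on [0,1], on this interval

$$|1-\ell(\theta)/\ell(c)|\le\frac{|\theta-c|}{\min(c,1-c)}\le\frac13.$$

The function $\psi\cdot\big(1-(1-\ell/\ell(c))^r\big)$ is a polynomial of degree at most $r+1\le2r-1$, so the rule integrates it exactly. It differs from ψ by at most $3^{-r}\psi$. The total error from these intervals is therefore at most $3^{-r}(E_\mu[\psi]+E_\nu[\psi])\le3^{-r}/2$.

On the two end intervals,

$$0\le\psi\le\min\left\{\frac\theta m,\frac{1-\theta}{1-m}\right\}\le\frac{2^{-r}}\sigma.$$

Thus $\Delta^*\le3^{-r}/2+2^{-r}/\sigma\le2^{1-r}/\sigma$, and Theorem 1 completes (a).

For the last statement, take r of order log n in (a). In (b), fix ε so that $1/4-2\varepsilon$ exceeds the permitted error. The separating tree must then have more than n nodes, which forces $\sqrt k$ to be at least of order log n. □

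## 6 FUTURE RESEARCH

Three questions remain. First, the smallest separating tree has size between a multiple of 1/Δ and a power of 1/Δ. We have not optimized the power, and the one obtained here is large. The results therefore exclude general guarantees but do not show that current methods fail on networks of ordinary size. Second, our trees contain probabilities at or near 0 and 1. It should be determined how the criterion changes when the unmarked probabilities must stay a fixed distance from these values. Third, with more than two alternatives the construction uses nodes with two parents, and we do not know whether trees suffice.
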